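\documentclass[final]{mcom-l}

\usepackage{amssymb}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\setC}{\mathcal{C}}
\newcommand{\setL}{\mathcal{L}}
\newcommand{\setF}{\mathcal{F}}
\DeclareMathOperator{\Crit}{Crit}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\res}{res}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Variational principles for AEiCP]{On the Existence of Variational Principles for the Asymmetric Eigenvalue Complementarity Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

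\subjclass[2020]{Primary 90C33, 65F15, 90C26; Secondary 55M25, 55Q50}

\keywords{Asymmetric eigenvalue complementarity problem, spurious stationary point, merit function, topological degree, Hopf map}

\begin{abstract}
Every stationary point of the Rayleigh quotient on the simplex solves the symmetric eigenvalue complementarity problem, whereas the Difference-of-Convex (DC) formulations of the asymmetric problem have spurious stationary points. We ask whether another formulation can avoid them. Any $C^1$ objective, compact convex feasible set and number of auxiliary variables is allowed, provided the dependence on the matrix is continuous. Among formulations that represent each solution at most once, the answer is yes if and only if $n\le2$. For $n\ge3$ a single asymmetric entry makes it impossible, and the obstruction is the Hopf map. For $n\ge6$, any formulation that has finitely many stationary points whenever there are finitely many solutions has spurious ones on an open set of instances. Local minimizers behave differently. Every merit function has at least $2^{n-1}-1$ spurious local minimizers on an open set of uniquely solvable instances, but there is a formulation that has none on any instance.
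\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $A,B\in\R^{n\times n}$, where $B$ is positive definite (PD) in the sense that $x^\top Bx>0$ for $x\ne0$. The Asymmetric Eigenvalue Complementarity Problem (AEiCP) asks for $\lambda\in\R$ and a point $x$ of the simplex $\Omega:=\{x\in\R^n:x\ge0,\ e^\top x=1\}$ satisfying
\begin{equation}\label{eq:aeicp}
w=\lambda Bx-Ax,\qquad w\ge0,\qquad x^\top w=0. \tag{AEiCP}
\end{equation}
Here $e$ is the vector of ones. We keep $B$ fixed and regard $A$ as the instance. After eliminating $\lambda$, the solution set is
\[
S(A):=\{x\in\Omega:w_A(x)\ge0\},\qquad w_A(x):=\frac{x^\top Ax}{x^\top Bx}\,Bx-Ax .
\]
It is also the solution set of the variational inequality
\begin{equation}\label{eq:vi}
\langle w_A(x),y-x\rangle\ge0,\quad\forall y\in\Omega,
\end{equation}
and is therefore nonempty \cite{JSRR}. The map $S$ has a closed graph, and
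\begin{equation}\label{eq:shift}
S(\mu B+\varepsilon A)=S(A),\quad\forall\mu\in\R,\ \varepsilon>0 .
\end{equation}

When $A$ and $B$ are symmetric, $S(A)$ is the set of stationary points of
\begin{equation}\label{prob:rp}
\min\{-x^\top Ax/x^\top Bx:x\in\Omega\}, \tag{RP}
\end{equation}
so local optimization solves the problem \cite{QJH}. Niu \cite{Niu} gives a $2\times2$ asymmetric matrix for which \eqref{prob:rp} and two related formulations fail. He therefore applies accelerated DC algorithms (DCA) to the formulation of \cite{JSRR},
\begin{equation}\label{prob:nlp}
\min\{\|y-zx\|^2+x^\top w:x\in\Omega,\ y\ge0,\ w=Bx-Ay\ge0,\ z=e^\top y\}, \tag{NLP1}
\end{equation}
and to two variants, (NLP2) and (NLP3). These algorithms are designed to reach stationary points, but here a stationary point may fail to solve \eqref{eq:aeicp}. Is this a defect of the six formulations, or of the problem? In other words, \emph{does \eqref{eq:aeicp} have an optimization formulation, possibly with auxiliary variables, all of whose stationary points are solutions?} We require continuity in $A$, since otherwise one could minimize the squared distance to a solution chosen in advance.

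Earlier work on complementarity problems fixes a merit function and looks for conditions under which its stationary points are solutions. See \cite{JSRR,BFJR} for AEiCP and \cite{CPS,FK} for linear and nonlinear complementarity problems. The closest impossibility results that we know come from game theory. Demichelis and Germano \cite{DG} identify the index of a payoff-continuous Nash field with a local degree on the equilibrium manifold, and Demichelis and Ritzberger \cite{DR} show that an asymptotically stable component has index equal to its Euler characteristic. Milionis et al.\ \cite{MPPS} exclude global convergence for a game whose equilibria form a circle. Soleymani et al.\ \cite{SFJP} obtain barriers for dynamics with memory, when the whole equilibrium set must be fixed and attracting and has nontrivial cohomology. In our question the stationary points live in an arbitrary auxiliary space and are not required to represent every solution, so the topology of $S(A)$ alone does not decide it.

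In Section~\ref{sec:form} we define formulations and prove a lemma on families of local minimizers. Section~\ref{sec:faithful} treats formulations that represent each solution at most once. We show that for $n\ge3$ the symmetric matrices form a \emph{maximal} linear space on which such a formulation can be free of spurious stationary points (Theorem~\ref{thm:faithful}). In Section~\ref{sec:finite} a solution may be represented many times. We exhibit a $6\times6$ instance with two solutions near which spurious stationary points still occur, on open sets of matrices, unless the formulation is degenerate (Theorem~\ref{thm:finite}). Finally, Section~\ref{sec:local} shows that every merit function, including the three of \cite{Niu}, has exponentially many spurious local minimizers on some instances (Theorem~\ref{thm:merit}), whereas a formulation of another kind has only strict saddles as spurious points (Theorem~\ref{thm:saddle}).

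\section{Formulations and their stationary points}\label{sec:form}

\subsection{Formulations}

\begin{definition}\label{def:form}
A \emph{formulation} on a set $\mathcal U$ of matrices is a family of problems
\[
\min\{f_A(X):X\in\setC_A\},\qquad A\in\mathcal U,
\]
together with \emph{output maps} $p_A:\setC_A\to\Omega$, such that:
\begin{itemize}[leftmargin=12pt]
\item $\setC_A\subset\R^N$ is nonempty, compact, convex and Hausdorff continuous in $A$;
\item $f_A$ is differentiable near $\setC_A$, and $f_A(X)$, $\nabla f_A(X)$, $p_A(X)$ are jointly continuous on $\{(A,X):A\in\mathcal U,\ X\in\setC_A\}$.
\end{itemize}
Let $\Crit(A)$ be the set of stationary points, that is, of $X\in\setC_A$ with $\langle\nabla f_A(X),Y-X\rangle\ge0$ for all $Y\in\setC_A$. Such a point is \emph{spurious} if $p_A(X)\notin S(A)$. The formulation is called
\begin{itemize}[leftmargin=12pt]
\item \emph{exact} if no instance has a spurious stationary point;
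\item \emph{faithful} if $p_A$ is injective on $\Crit(A)$ for every $A$;
\item a \emph{merit formulation} if $f_A\ge0$ on $\setC_A$ and $p_A$ maps $\{X\in\setC_A:f_A(X)=0\}$ onto $S(A)$ for every $A$.
\end{itemize}
\end{definition}

The dimension $N$ is arbitrary, and nothing is assumed about the cost of evaluating $f_A$ or $p_A$. Any formulation with $\setC_A=\Omega$ and $p_A(x)=x$ is faithful.

\begin{remark}\label{rmk:nlp}
The set $\Omega^+:=\{x\in\Omega:x>0,\ Bx>0\}$ is nonempty. Otherwise Ville's theorem of the alternative gives $0\ne y\ge0$ with $B^\top y\le0$, which is impossible for a PD matrix.

The problems (NLP1)--(NLP3) of \cite{Niu}, with output $x$, are merit formulations on the PD matrices. Their zeros give solutions \cite[Section 3]{Niu}, and a solution gives a zero by taking $y=x/\lambda$. Their feasible sets are linear images of $\{(x,y)\in\Omega\times\R^n_+:Bx\ge Ay\}$. This set is locally bounded in $A$ because $y^\top Ay\le y^\top Bx$ on it. It is continuous in $A$ because $Bx>Ay$ holds on $\Omega^+\times\{0\}$.
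\end{remark}

\subsection{Families of local minimizers}

Let $A$ range over a compact subset of $\mathcal U$. Let $P_A$ be the projection onto $\setC_A$, and put $D_A(X):=P_A(X-\nabla f_A(X))-X$ for $X\in\setC_A$. Then $D_A$ vanishes exactly on $\Crit(A)$, and $\langle\nabla f_A,D_A\rangle\le-\|D_A\|^2$. By uniform continuity there is a continuous function $\alpha:[0,\infty)\to[0,1]$, positive on $(0,\infty)$, such that $\|X-Y\|\le\alpha(r)r$ implies $\|\nabla f_A(X)-\nabla f_A(Y)\|\le r/2$. Define
\[
T_A(X):=X+\alpha(\|D_A(X)\|)\,D_A(X).
\]
The mean value theorem gives
\begin{equation}\label{eq:descent}
f_A(Y)\le f_A(X)-\tfrac12\|D_A(X)\|\,\|Y-X\|,\quad\forall Y\in[X,T_A(X)].
\end{equation}
We call the piecewise linear interpolation $s\mapsto T_A^s(X)$, $s\ge0$, of the iterates the \emph{path} of $X$. By \eqref{eq:descent}, the cluster points of a path are stationary, and $f_A(T_A^sX)<f_A(X)$ for all $s>0$ unless $X$ is stationary. The jointly continuous map
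\[
G_A(X):=X-T_A(P_AX),\qquad X\in\R^N,
\]
has zero set $\Crit(A)$.

The next lemma adapts an argument of Krasnosel'ski\u\i\ and Zabre\u\i ko \cite{KZ}. A parametric version for asymptotically stable vector fields is given by Kvalheim \cite{Kv}.

\begin{lemma}\label{lem:min}
Let $\Theta$ be a point or a circle, and let $A_t$ and $X_t\in\Crit(A_t)$ depend continuously on $t\in\Theta$. Suppose that for some $r>0$ and all $t$, no other point of $\Crit(A_t)$ lies within distance $r$ of $X_t$. Suppose also that $X_t$ is a local minimizer for at least one $t$. Then for all small $\rho>0$, the maps
\[
(t,Y)\mapsto G_{A_t}(X_t+Y)\quad\text{and}\quad(t,Y)\mapsto Y
\]
are homotopic on $\Theta\times\R^N$ through maps that have no zero with $\|Y\|=\rho$.
\end{lemma}

\begin{proof}
We write the subscript $t$ for $A_t$ and put $\phi_t:=f_t-f_t(X_t)$.

\textbf{(cost of escaping):} Choose $r_1\in(0,r/2)$ such that $\|X-X_t\|\le r_1$ implies $\|T_tX-X_t\|\le r/2$. Choose $\delta>0$ such that $\|D_t(X)\|\ge\delta$ whenever $r_1\le\|X-X_t\|\le r$. Suppose that a path starts within $r_1$ of $X_t$ and reaches distance $r$, and stop it there. After the segment issuing from its last vertex within $r_1$, it still has length at least $r/2$. By \eqref{eq:descent}, $f_t$ decreases by at least $\delta r/4$.

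Let $\rho\le r_1$ be so small that $\phi_t<\delta r/4$ on $\mathcal N_t:=\{X\in\setC_t:\|X-X_t\|\le\rho\}$ for all $t$. Call $(t,X)$, with $X\in\mathcal N_t$, \emph{captured} if $\phi_t\ge0$ along the path of $X$. This is a closed condition. The path of a captured point stays within distance $r$ of $X_t$, and so converges to $X_t$.

\textbf{(all points are captured):} Suppose that $X_t$ is a local minimizer. It is strict, since it is an isolated stationary point. Choose $\sigma\in(0,\rho)$ and $\eta>0$ such that $\phi_t>\eta$ at all feasible points at distance $\sigma$ from $X_t$. If $(t,X)$ is captured, then for some $k$,
\[
\|T_t^kX-X_t\|<\sigma\quad\text{and}\quad\phi_t(T_t^kX)<\eta .
\]
These three strict inequalities persist for $(t',X')$ near $(t,X)$. Hence the path of $X'$ stays within $\sigma$ of $X_{t'}$ after time $k$. It converges to $X_{t'}$, so $(t',X')$ is captured.

The set $\mathcal N_t$ is connected and contains the captured point $X_t$, so all of it is captured. By compactness the same holds for $\mathcal N_{t'}$ with $t'$ near $t$. Thus the set of $t$ for which $X_t$ is a local minimizer is open and equals $\{t:\phi_t\ge0\text{ on }\mathcal N_t\}$. The latter set is closed because $\setC_t$ is continuous. It is therefore all of $\Theta$. By compactness again, there is a single $k\ge1$ with $\|T_t^kX-X_t\|<\rho$ for all $t$ and all $X\in\mathcal N_t$.

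\textbf{(the homotopy):} Let $X=X_t+Y$ with $\|Y\|=\rho$, so that $P_tX\in\mathcal N_t$. For $1\le s\le k$ we have $X-T_t^s(P_tX)\ne0$, since a zero would be feasible and hence stationary. Then move $T_t^k(P_tX)$ linearly to $X_t$. This point stays at distance less than $\rho$ from $X_t$, so no zero appears, and the final map is $Y$.
\end{proof}

\section{Faithful formulations for \eqref{eq:aeicp}}\label{sec:faithful}

Let $\Sym_n$ be the space of symmetric matrices and $R_t$ the rotation of $\R^2$ by the angle $t$. We use one classical fact.
\begin{itemize}[leftmargin=24pt]
\item[(H)] For $d\ge2$, the loop $R_t\oplus I_{d-2}$, $0\le t\le2\pi$, is not contractible in the space of continuous maps $S^{d-1}\to\R^d\setminus\{0\}$.
\end{itemize}
Indeed, the Hopf construction \cite{Wh} assigns to each loop of maps an element of $\pi_{d+1}(S^d)$, which is zero for a contractible loop. For this loop it is, up to sign, the $(d-2)$-fold suspension of the Hopf map, which is nonzero \cite[Section 4.J]{Ha}.

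\begin{theorem}\label{thm:faithful}
Let $B$ be PD, and let $\setL\subset\R^{n\times n}$ be a linear space containing $B$ and $\Sym_n$.
\begin{itemize}[leftmargin=12pt]
\item \textbf{(existence)} If $n\le2$ or $\setL=\Sym_n$, there is an exact faithful formulation on $\setL$.
\item \textbf{(nonexistence)} Otherwise, there is no exact faithful formulation on any neighborhood of $B$ in $\setL$, whatever the dimension $N$.
\end{itemize}
\end{theorem}

For example, let $B=I_n$ with $n\ge3$. Nonexistence already holds for the matrices that are arbitrarily close to $I_n$ and symmetric except that $a_{12}$ may differ from $a_{21}$.

The idea is visible for the $3\times3$ circulant matrices with eigenvalues $0$ and $-\exp(\pm it)$. As $t$ runs from $0$ to $2\pi$, the solution $e/3$ stays fixed while the Jacobian of $w_A$ makes one full turn. By Lemma~\ref{lem:min}, the gradient around a minimizer cannot turn. By (H), auxiliary variables cannot undo the turn.

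\begin{proof}
\textbf{(existence):} Take $\setC_A=\Omega$ and $p_A(x)=x$. The case $n=1$ is trivial. For $n=2$, let
\[
f_A(x):=\int_0^{x_1}\langle w_A(s,1-s),(1,-1)\rangle\,ds .
\]
Then $\langle\nabla f_A(x),y-x\rangle=\langle w_A(x),y-x\rangle$ for $x,y\in\Omega$, so stationarity is \eqref{eq:vi}. For $\setL=\Sym_n$ use \eqref{prob:rp}, whose gradient is $2w_A(x)/x^\top Bx$.

From now on $n\ge3$ and $\setL$ contains a skew-symmetric matrix $K\ne0$. Suppose that an exact faithful formulation exists near $B$. Composing it with $A\mapsto B+\varepsilon A$ and using \eqref{eq:shift}, we may assume that it is defined on any prescribed bounded subset of $\setL$.

\textbf{(coordinates):} If the bilinear form $K$ vanishes on a hyperplane $b^\perp$, then $K$ has rank $2$ and $b$ lies in its range. The set $B\Omega^+$ generates an open cone, which is not contained in a plane. So we can choose $\bar x\in\Omega^+$ such that $K$ does not vanish on $b^\perp$, where $b:=B\bar x>0$. Let the columns of $V$ be a basis of $b^\perp$ with
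\[
V^\top KV=R_{\pi/2}\oplus K',\qquad K'\text{ skew-symmetric}.
\]
The matrix $Q:=[\bar x,V]$ is invertible. Every $x\in\Omega$ is a positive multiple of a unique vector $\bar x+V\xi(x)$. The map $\xi:\Omega\to\R^{n-1}$ is continuous and vanishes only at $\bar x$. For $q\in\R^{n-1}$, define $E(q)\in\Sym_n$ by
\[
Q^\top E(q)Q=\begin{bmatrix}0&q^\top\\ q&0\end{bmatrix},\qquad\text{so that}\quad V^\top E(q)\bar x=q .
\]
Put $\setL_0:=\{A\in\setL:A\bar x=0\}$ and $J(A):=-V^\top AV$.

\textbf{(a loop of instances):} The matrix $A_*:=bb^\top/(b^\top\bar x)-B$ belongs to $\setL_0$, and $J(A_*)=V^\top BV$ is PD. Its only solution is $\bar x$. Indeed, let $x\in S(A_*)=S(bb^\top)$. The eigenvalue of $x$ for $bb^\top$ is positive, so a positive multiple $y$ of $x$ satisfies $By-b\ge0$ and $y^\top(By-b)=0$. Then
\[
(y-\bar x)^\top B(y-\bar x)=-\bar x^\top(By-b)\le0,
\]
which gives $y=\bar x$.

The space $\setL_0$ contains $K-E(V^\top K\bar x)$, and it contains $Q^{-\top}(0\oplus\Sigma)Q^{-1}$ for every $\Sigma\in\Sym_{n-1}$. Taking linear combinations, we get a loop in $\setL_0$ along which $J$ equals
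\[
R_t\oplus(I_{n-3}+\sin t\,K'),\qquad0\le t\le2\pi .
\]
These matrices are invertible. Join $A_*$ to the initial point by a segment, along which $J$ is PD, then run through the loop and return along the segment. We obtain a loop $(A_t)$ in $\setL_0$ through $A_*$ such that $J_t:=J(A_t)$ is homotopic to $R_t\oplus I_{n-3}$ through loops of invertible matrices.

Let $x\in S(A_t+E(q))$, with $q$ and $\xi=\xi(x)$ small. Then $x>0$, so
\[
\lambda B(\bar x+V\xi)=(A_t+E(q))(\bar x+V\xi).
\]
This gives $\lambda=O(\|\xi\|+\|q\|)$. Multiplying by $V^\top$, we get $J_t\xi=q+O(\|\xi\|^2+\|\xi\|\|q\|)$, uniformly in $t$. Hence there is $\varepsilon_0>0$ such that these solutions satisfy
\begin{equation}\label{eq:linear}
\|\xi-J_t^{-1}q\|\le\tfrac12\|\xi\|\qquad\text{whenever }\|\xi\|,\|q\|\le\varepsilon_0 .
\end{equation}

\textbf{(a contractible loop of maps):} For $A$ in the convex hull of the loop, $\|q\|\le1$ and $X\in\R^N$, write $A'=A+E(q)$ and define
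\[
H_A(q,X):=\big(\xi(p_{A'}(P_{A'}X)),\ G_{A'}(X)\big)\in\R^{n-1}\times\R^N .
\]
At a zero of $H_A$, the point $X$ is stationary with output $\bar x$. Exactness gives $\bar x\in S(A')$. Since $\bar x>0$, this means $E(q)\bar x=\lambda b$, so $q=0$. By faithfulness, $H_A$ has at most one zero.

Choose $\Lambda$ so that all the feasible sets involved lie in the open ball of radius $\Lambda$. Then no $H_A$ vanishes on the boundary of $\mathcal B:=\{\|q\|\le1,\ \|X\|\le\Lambda\}$. Contracting $(A_t)$ in its convex hull, we conclude that
\begin{equation}\label{eq:contractible}
\boxed{\text{the loop }H_{A_t}:\partial\mathcal B\to\R^{n-1+N}\setminus\{0\}\text{ is contractible.}}
\end{equation}

\textbf{(local computation):} Let $\Theta$ be either a single parameter value with $A_t=A_*$, or the whole circle. Assume that $H_{A_t}$ has a zero $(0,X_t)$ for each $t\in\Theta$. We claim that the family $(H_{A_t})_{t\in\Theta}$ is homotopic on $\partial\mathcal B$, without zeros, to the linear family $J_t^{-1}\oplus I_N$.

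By uniqueness and compactness, $X_t$ is continuous in $t$. A stationary point of $f_{A_t}$ close to $X_t$ has output close to $\bar x$, uniformly in $t$. By \eqref{eq:linear} with $q=0$ its output is $\bar x$, so it equals $X_t$. At $A_*$ every stationary point has output $\bar x$, so there $X_t$ is the global minimizer. Thus Lemma~\ref{lem:min} applies.

Since $(0,X_t)$ is the only zero, we may shrink $\mathcal B$ linearly to the box $\{\|q\|\le\rho,\ \|X-X_t\|\le\rho\}$. Take $\rho\le\varepsilon_0$ small enough for Lemma~\ref{lem:min}, and so small that the first component of $H_{A_t}$ has norm at most $\varepsilon_0$ on this box. Now make three deformations.
\begin{itemize}[leftmargin=12pt]
\item Move the first component linearly to $J_t^{-1}q$. Where the second component vanishes, the output is a solution and \eqref{eq:linear} holds. So a zero forces $q=0$, and then $X=X_t$.
\item Replace $G_{A_t+E(q)}$ by $G_{A_t}$, by scaling $q$ to $0$ in the subscript. The first component still forces $q=0$ at any zero.
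\item Deform $G_{A_t}(X)$ to $X-X_t$ by Lemma~\ref{lem:min}.
\end{itemize}
None of these creates a zero on the boundary of the box. This proves the claim.

\textbf{(nonexistence):} The map $H_{A_*}$ has a zero, given by a global minimizer. By the claim for a single point, its degree on $\mathcal B$ is $1$. Hence every $H_{A_t}$ has degree $1$ and has a zero. The claim now applies to the whole circle and shows that the loop $H_{A_t}$ is homotopic to $R_{-t}\oplus I_{n-3+N}$. This contradicts \eqref{eq:contractible} and (H).
\end{proof}

\section{Formulations with finitely many outputs}\label{sec:finite}

We now drop faithfulness. In this section $n\ge6$ and $B=I_n$.

\subsection{An instance with two solutions}

Let
\[
L:=\begin{bmatrix}
-1&4&4&4&0\\
0&-2&3&3&1\\
0&3&-2&3&1\\
0&3&3&-2&1\\
1&-3&-3&-3&1
\end{bmatrix}\oplus I_{n-6},\qquad
A(q):=\mu I_n+\begin{bmatrix}-L&q\\ e^\top&0\end{bmatrix},
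\]
where $q\in\R^{n-1}$ and $\mu$ is large enough that $A_0:=A(0)$ is PD. Every solution of $A(q)$ has $x_n>0$, since otherwise $w_n=-1$. Rescale $(x,w)$ to $((u^+,1),(u^-,0))$, where $u^\pm$ are the positive and negative parts of $u\in\R^{n-1}$. The last equation gives $\lambda=\mu+e^\top u^+$, and the others become
\[
\Phi(u):=Lu^++(e^\top u^+)\,u^+-u^-=q .
\]
Thus $u\mapsto(\Phi(u),x(u))$, with $x(u):=(u^+,1)/(1+e^\top u^+)$, is a homeomorphism onto $\{(q,x):x\in S(A(q))\}$. On each orthant $\Phi$ is a polynomial map, which we call a \emph{piece}.

\begin{proposition}\label{prop:instance}
The map $\Phi$ has exactly two zeros, and its local degrees there are $3$ and $-2$. At each zero, all adjacent pieces have nonsingular Jacobians. Moreover, $S(A)$ is finite for every matrix $A$ near $A_0$.
\end{proposition}

\begin{proof}
\textbf{(the zeros):} Let $\Phi(u)=0$. If $u^+=0$ then $u=0$. Otherwise $\ell:=e^\top u^+>0$. The last $n-6$ coordinates of $u$ vanish. Write the first five coordinates of $u^+$ as $(a,y_1,y_2,y_3,z)$ and put $s:=y_1+y_2+y_3$. The complementary slacks, which form $u^-$, are
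\[
w_a=(\ell-1)a+4s,\qquad w_i=(\ell-5)y_i+3s+z,\qquad w_z=a-3s+(1+\ell)z .
\]
Suppose $s>0$. For $y_i>0$ we have $3s+z=(5-\ell)y_i\le(5-\ell)s$. Hence
\[
(1+\ell)z\le(1+\ell)(2-\ell)s\le\tfrac94s,
\]
and $w_z\ge0$ forces $a>0$. Then $(1-\ell)a=4s$, so $\ell<1$ and $a>4s$. It follows that $w_z>0$ and $z=0$. The positive $y_i$ are all equal, and their number $k$ satisfies $3k=5-\ell\in(4,5)$, which is impossible.

So $s=0$. Then $w_z>0$, $z=0$ and $a=\ell=1$. The zeros are therefore $u^0=0$ and $u^1=(1,0,0,0,-1,0,\ldots,0)$.

At each zero we check that the pieces are nonsingular. The local degree is then the degree of the piecewise linear directional derivative.

\textbf{(degree at $u^0$):} The derivative is $u\mapsto Lu^+-u^-$, and the determinants of its pieces are the principal minors of $L$. A minor involving none of the three $y$-indices is $\pm1$. A minor involving $k\ge1$ of them is $(-5)^{k-1}$ times one of
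\[
3k-5,\qquad5-3k,\qquad6k-5,\qquad5-2k,
\]
according as it involves neither of $a,z$, only $a$, only $z$, or both. None of these vanishes.

We count the preimages of $(1,-1,-1,-1,0,1,\ldots,1)$. The last $n-6$ coordinates equal $1$, and the slacks are now
\[
w_a=4s-a-1,\qquad w_i=3s-5y_i+z+1,\qquad w_z=a-3s+z .
\]
Thus $s>0$, and $y$ has $k$ equal positive entries with $z=(5/k-3)s-1\ge0$. This forces $k=1$ and $z=2s-1$. Then $w_z=a-s-1\ge0$ gives $a>0$, so $a=4s-1$ and $w_z=3s-2\ge0$. Hence $z>0$ and $s=2/3$. There are three preimages, one for each choice of the positive $y_i$. Each is interior to an orthant whose determinant is $3$. The degree is $3$.

\textbf{(degree at $u^1$):} Split an increment as $(\dot a,v,\dot z,v')\in\R\times\R^3\times\R\times\R^{n-6}$, and put $M:=3ee^\top-4I_3$. The derivative is
\[
\big(\dot a+5e^\top v^++e^\top(v')^+,\ \ Mv^+-v^-,\ \ \dot a-3e^\top v^++\dot z,\ \ 2(v')^+-(v')^-\big).
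\]
It is block triangular, so only $v\mapsto Mv^+-v^-$ matters. The matrix $M$ is a variant of an example of Murty \cite{Mu}. Its principal minors of orders $1,2,3$ are $-1,-8,80$. A preimage of $e$ with $k$ positive entries has $k\ge1$, and these entries equal $1/(3k-4)$. There are three preimages with $k=2$, whose remaining entry is $-2$, and one with $k=3$. The degree is $-3+1=-2$.

\textbf{(nearby instances):} For $A$ near $A_0$, the solutions are near $x(u^0)$ or $x(u^1)$. The same substitution turns them into zeros of a map whose pieces are $C^1$-close to those of $\Phi$. Each adjacent piece is injective near $u^0$ or $u^1$, so $S(A)$ is finite.
\end{proof}

\subsection{Spurious stationary points on an open set}

The proof below extends to auxiliary variables the comparison of index and local degree made in \cite{DG}. Equality is lost, but divisibility survives, and neither $3$ nor $-2$ divides the index of a minimizer.

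\begin{theorem}\label{thm:finite}
Consider a formulation on a neighborhood of $A_0$ such that $p_A(\Crit(A))$ is finite for every $A$. Suppose that one of the following holds:
\begin{itemize}[leftmargin=22pt]
\item[(i)] some local minimizer of $f_{A_0}$ is an isolated stationary point;
\item[(ii)] $f_{A_0}$ and $\setC_{A_0}$ are semialgebraic, and some component of the optimal set has Euler characteristic prime to $6$ (for example, it is convex).
\end{itemize}
Then every neighborhood of $A_0$ contains a nonempty open set of matrices, each of which has a spurious stationary point.
\end{theorem}

In particular, the conclusion holds whenever $\Crit(A)$ is finite for $A$ near $A_0$. By Proposition~\ref{prop:instance}, an exact formulation has finitely many outputs near $A_0$, so it can satisfy neither (i) nor (ii).

\begin{proof}
Let $Z$ be the minimizer in (i) or the component in (ii). Since $Z$ is connected and the outputs are finitely many, $p_{A_0}(Z)$ is a single point $x^*$.

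\textbf{(the index of $Z$):} We show that $Z$ has a bounded open neighborhood $U\subset\R^N$ with $\overline U\cap\Crit(A_0)=Z$ and that $\iota:=\deg(G_{A_0},U,0)$ is prime to $6$. In case (i), Lemma~\ref{lem:min} gives $\iota=1$.

In case (ii), $f_{A_0}$ has finitely many stationary values \cite{BDLS} and can be triangulated \cite{Co}. So for small $\eta>0$, the component $Z_\eta$ of $\{f_{A_0}\le\min f_{A_0}+\eta\}$ containing $Z$ is a compact triangulable set that deformation retracts to $Z$ and contains no other stationary point. It is a neighborhood of $Z$ in $\setC_{A_0}$. By \eqref{eq:descent}, $T_{A_0}$ maps $Z_\eta$ to itself and is homotopic there to the identity. The Lefschetz--Hopf theorem \cite{GD} gives $\iota=\chi(Z_\eta)=\chi(Z)$.

\textbf{(weights of outputs):} For $A$ near $A_0$ there is no stationary point on $\partial U$. The set $\Crit(A)\cap U$ splits into finitely many compact sets according to the output. Let $m_A(x)$ be the degree of $G_A$ around the part with output $x$, and let $m_A(x)=0$ if this part is empty. Then $m_{A_0}(x^*)=\iota$. By additivity and stability of the degree,
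\begin{equation}\label{eq:conserve}
m_A(x)=\sum_{x'\in O}m_{A'}(x')
\end{equation}
for every small neighborhood $O$ of $x$ and all $A'$ sufficiently close to $A$.

If $m_A(x)\ne0$ for some $x\notin S(A)$, then \eqref{eq:conserve} and the closed graph of $S$ give a spurious stationary point for every $A'$ near $A$. Suppose that the theorem fails. Then $m_A$ is supported on $S(A)$ for all $A$ near $A_0$. In particular $x^*=x(u^*)$ for a zero $u^*$ of $\Phi$. For $u$ in a small ball around $u^*$, put $m(u):=m_{A(\Phi(u))}(x(u))$. Then \eqref{eq:conserve} becomes
\begin{equation}\label{eq:conserve2}
m(u)=\sum_{u'\text{ near }u,\ \Phi(u')=q}m(u')\qquad\text{for all }q\text{ close enough to }\Phi(u).
\end{equation}

\textbf{(divisibility):} Take the ball so small that all pieces meeting it are nonsingular on it. On the part of the ball in an open orthant $\sigma$, the map $\Phi$ is a local diffeomorphism, with Jacobian sign $\epsilon_\sigma$. By \eqref{eq:conserve2}, $m$ has a constant value $m_\sigma$ there.

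Let $u$ be a relative interior point of the wall between two orthants $\sigma$ and $\tau$. The two pieces agree on the wall and map it locally to a smooth hypersurface.
\begin{itemize}[leftmargin=12pt]
\item If $\epsilon_\sigma=\epsilon_\tau$, the two half-neighborhoods of $u$ go to opposite sides of the hypersurface. Then \eqref{eq:conserve2} gives $m_\sigma=m(u)=m_\tau$.
\item If $\epsilon_\sigma=-\epsilon_\tau$, they go to the same side. Taking $q$ on each side in turn gives $m_\sigma+m_\tau=m(u)=0$.
\end{itemize}
In both cases $\epsilon_\sigma m_\sigma=\epsilon_\tau m_\tau$. So there is one integer $k$ with $m_\sigma=k\epsilon_\sigma$ for all $\sigma$. Apply \eqref{eq:conserve2} at $u^*$, with $q$ outside the images of the walls. We get
\[
\boxed{\iota=k\cdot(\text{local degree of }\Phi\text{ at }u^*)\in3\mathbb Z\cup2\mathbb Z,}
\]
which is a contradiction.
\end{proof}

\section{Spurious local minimizers}\label{sec:local}

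\subsection{Merit formulations}

A merit function vanishes at every solution. When a perturbation destroys an isolated solution, a local minimizer is left behind.

\begin{theorem}\label{thm:merit}
Let $n\ge2$ and $B=I_n$. For every merit formulation on the PD matrices, there is a nonempty open set of instances, some of them symmetric, that have exactly one solution and at least $2^{n-1}-1$ spurious local minimizers.
\end{theorem}

\begin{proof}
Write $x=(x',x_n)$ and consider, for small $\varepsilon\ge0$, the PD matrices
\[
\bar A_\varepsilon:=\begin{bmatrix}nI_{n-1}-ee^\top&\varepsilon e\\ \varepsilon e^\top&2n\end{bmatrix}.
\]
The slacks are $w'=(\lambda-n)x'+(e^\top x'-\varepsilon x_n)e$ and $w_n=(\lambda-2n)x_n-\varepsilon e^\top x'$.

Let $\varepsilon=0$. If $x'$ has support $I\ne\emptyset$, then its positive entries are equal and $\lambda=n-|I|$, so $x_n=0$. Hence $S(\bar A_0)$ consists of the last unit vector $e_n$ and the barycenters $x^I$ of the faces $\emptyset\ne I\subset\{1,\ldots,n-1\}$.

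Let $\varepsilon>0$. Then $w'\ge0$ forces $x'\ne0$, and $w_n\ge0$ forces $x_n>0$ and $\lambda>2n$. So $x'$ solves a linear complementarity problem with the PD matrix $(\lambda-n)I+ee^\top$, whose unique solution is $\varepsilon x_ne/(\lambda-1)$. Now $w_n=0$ reads $(\lambda-2n)(\lambda-1)=(n-1)\varepsilon^2$. Thus $\bar A_\varepsilon$ has one solution. It is positive and tends to $e_n$ as $\varepsilon\to0$, and its eigenvalue is simple by interlacing. Every solution of a matrix close to $\bar A_\varepsilon$ is then a positive eigenvector for the perturbed simple eigenvalue, so uniqueness persists.

Choose disjoint closed balls $O_I$ centered at the $x^I$ and not containing $e_n$. At $A=\bar A_0$, the function $f_A$ vanishes at a point with output $x^I$ and is positive on the compact set $p_A^{-1}(\partial O_I)$. By continuity, for all $A$ near $\bar A_0$, a minimizer of $f_A$ over $p_A^{-1}(O_I)$ has its output in the interior of $O_I$. It is therefore a local minimizer on $\setC_A$. For small $\varepsilon>0$ and $A$ near $\bar A_\varepsilon$, these $2^{n-1}-1$ points are all spurious.
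\end{proof}

\begin{remark}
By Remark~\ref{rmk:nlp}, this applies to (NLP1)--(NLP3). A step of the classical DCA minimizes a convex majorant, so $f_A\le f_A(X^k)$ on the segment $[X^k,X^{k+1}]$. Hence DCA started close to one of these minimizers never leaves $p_A^{-1}(O_I)$, whichever DC decomposition is used.
\end{remark}

\subsection{A formulation without spurious local minimizers}

Spurious local minimizers can be removed once the solutions are allowed to have different objective values.

\begin{theorem}\label{thm:saddle}
For every $n$ and every PD matrix $B$, there is a formulation on $\R^{n\times n}$ with $\setC_A=\Omega$ and $p_A(x)=x$ in which every spurious stationary point $x$ is a strict saddle. More precisely, there is $v\in\Omega\setminus\{x\}$ with
\begin{equation}\label{eq:saddle}
f_A(x+\theta(v-x))\le f_A(x)-\theta^2\|v-x\|^2,\quad\forall\theta\in[0,1].
\end{equation}
In particular, every local minimizer solves \eqref{eq:aeicp}.
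\end{theorem}

The construction combines three known devices: the Ma\~n\'e potential of discrete weak KAM theory \cite{Za}, Michael's selection argument \cite{Mi} for a generalized convexity as in \cite{Ho}, and the Lasry--Lions regularization \cite{LL}.

Let $\res_A(x):=\|w_A(x)^-\|$. For $x\in\Omega$ and $s\in S(A)$, define
\[
d_A(x,s):=\inf\sum_{k=1}^m\big(\|x^k-x^{k-1}\|^2+\res_A(x^k)\big),
\]
where the infimum is over all chains $x=x^0,\ldots,x^m=s$ in $\Omega$ with $m\ge1$. The functions $d_A(\cdot,s)$ take values in $[0,2]$ and have a common Lipschitz constant.

Each complementary eigenvalue is a root of one of the nonzero polynomials $\det(\lambda B_{II}-A_{II})$, so $S(A)$ is a finite union of polytopes. Two points of one component $C$ of $S(A)$ are therefore joined by chains in $C$ of arbitrarily small cost. Hence $d_A(\cdot,s)$ is the same for all $s\in C$, and we also denote it by $d_A(\cdot,C)$.

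\begin{lemma}\label{lem:potential}
If $A_j\to A$, $s_j\in S(A_j)$ and $s_j\to s$, then $d_{A_j}(\cdot,s_j)\to d_A(\cdot,s)$ uniformly.
\end{lemma}

\begin{proof}
Pointwise convergence suffices. Appending $s_j$ to a fixed chain from $x$ to $s$ shows that $\limsup_j d_{A_j}(x,s_j)\le d_A(x,s)$.

For the reverse inequality, let $C_1,\ldots,C_\nu$ be the components of $S(A)$. Take $\varepsilon\in(0,1)$ so small that their open $\varepsilon$-neighborhoods $O_i$ are disjoint. There is $\delta>0$ such that $\res_{A_j}\ge\delta$ outside $\bigcup_iO_i$ for large $j$. Take a chain from $x$ to $s_j$ whose cost for $A_j$ is within $\varepsilon$ of the infimum. At most $3/\delta$ of the points $x^1,\ldots,x^m$ lie outside $\bigcup_iO_i$.

Scan the chain from $x^1$. On entering some $O_i$, keep the entry point and the last point of the chain in $O_i$. If their indices differ, replace everything between them by a chain in $C_i$, with new links of total cost at most $3\varepsilon^2$. Continue after that last point, and append $s$ at the end. Each $O_i$ is treated at most once, so at most $3/\delta+2\nu$ of the points $x^1,\ldots,x^m$ remain. Evaluating the new chain for $A$ gives
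\[
d_A(x,s)\le d_{A_j}(x,s_j)+\varepsilon+3\nu\varepsilon^2+\|s-s_j\|^2+(3/\delta+2\nu)\|\res_A-\res_{A_j}\|_\infty .
\]
Let $j\to\infty$ and then $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:saddle}]
\textbf{(admissible functions):} By \eqref{eq:vi}, $S(A)$ is the fixed point set of $x\mapsto P_\Omega(x-w_A(x))$. The fixed point indices of its components sum to $1$. Call a component \emph{essential} if its index is nonzero. Let $\setF(A)$ be the set of functions
\[
\psi=\min_{C\text{ essential}}\big(c_C+d_A(\cdot,C)\big),\qquad c_C\in\R,
\]
regarded as a subset of the continuous functions on $\Omega$ with the uniform norm. This set is nonempty, and it is stable under finite minima and under adding constants. It is closed, because the coefficients can be taken in $[\min\psi-2,\min\psi+2]$. Each $\psi\in\setF(A)$ satisfies
\begin{equation}\label{eq:bellman}
\psi(x)=\min_{v\in\Omega}\{\|x-v\|^2+\res_A(v)+\psi(v)\},\quad\forall x\in\Omega .
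\end{equation}
For $d_A(\cdot,C)$ this follows by splitting off the first link, since the last point of a chain can be repeated at no cost. The identity is preserved by minima and by adding constants.

By stability of the index, any neighborhood of an essential component of $S(A)$ contains an essential component of $S(A')$ for all $A'$ near $A$. Lemma~\ref{lem:potential} then gives
\begin{equation}\label{eq:lsc}
\dist(\psi,\setF(A'))\to0\quad\text{as }A'\to A,\qquad\forall\psi\in\setF(A).
\end{equation}

\textbf{(a continuous selection):} Let $\varepsilon_k:=3\cdot2^{-k}$. We construct continuous maps $A\mapsto\psi^k_A$ with $\dist(\psi^k_A,\setF(A))<\varepsilon_k$, starting from $\psi^0_A=0$. Given $\psi^k$, property \eqref{eq:lsc} yields an open cover $(\mathcal U_i)$ of $\R^{n\times n}$ and continuous functions $\varphi_i$ on $\Omega$ such that
\[
\|\varphi_i-\psi_A^k\|_\infty<\varepsilon_k\quad\text{and}\quad\dist(\varphi_i,\setF(A))<\varepsilon_{k+1},\qquad\forall A\in\mathcal U_i .
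\]
Take a locally finite partition of unity $(\gamma_i)$ subordinate to this cover, and put
\[
\psi_A^{k+1}:=-\log\frac{\max_i\gamma_i(A)\exp(-\varphi_i)}{\max_i\gamma_i(A)} .
\]
This is continuous in $A$. It has the form $\min_i(\varphi_i+c_i)$, taken over finitely many $i$ with $A\in\mathcal U_i$, where $\min_ic_i=0$. Such an expression is nonexpansive in the $\varphi_i$. Replacing every $\varphi_i$ by $\psi_A^k$ gives $\|\psi_A^{k+1}-\psi_A^k\|_\infty<\varepsilon_k$. Replacing each $\varphi_i$ by a nearby element of $\setF(A)$ gives $\dist(\psi_A^{k+1},\setF(A))<\varepsilon_{k+1}$. Hence the limit $\psi_A$ belongs to $\setF(A)$ and is continuous in $A$.

\textbf{(smoothing):} Extend $\psi_A$ to $\R^n$ by the right-hand side of \eqref{eq:bellman}. Then $h_A(y):=\|y\|^2-\psi_A(y)$ is a maximum of affine functions with slopes in $2\Omega$. So it is convex and its subgradients lie in $2\Omega$. Define
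\[
f_A(x):=\max_{y\in\R^n}\{\psi_A(y)-2\|x-y\|^2\}.
\]
The maximand is strongly concave. Its unique maximizer is $y=2x-c$, where $2c\in\partial h_A(y)$ and hence $c\in\Omega$. This maximizer is jointly continuous in $(A,x)$, and Danskin's theorem gives $\nabla f_A(x)=4(y-x)=4(x-c)$. Thus $f_A$ defines a formulation.

\textbf{(stationary points):} Let $x\in\Omega$ be stationary. Testing with $c\in\Omega$ gives $-4\|x-c\|^2\ge0$, so $c=x$ and the maximizer is $x$. Therefore $f_A(x)=\psi_A(x)$ and $2x\in\partial h_A(x)$. Let $v$ attain the minimum in \eqref{eq:bellman} at $x$. The subgradient inequality and the definition of the extension give, for all $y\in\R^n$,
\[
\psi_A(y)\le f_A(x)+\|y-x\|^2,\qquad\psi_A(y)\le f_A(x)+\|y-v\|^2-\|x-v\|^2 .
\]
Combine these with weights $1-\theta$ and $\theta$. With $x_\theta:=x+\theta(v-x)$, we get
\[
\psi_A(y)\le f_A(x)+\|y-x_\theta\|^2-\theta^2\|v-x\|^2 .
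\]
Inserting this in the definition of $f_A(x_\theta)$ proves \eqref{eq:saddle}. If $v=x$, then \eqref{eq:bellman} gives $\res_A(x)=0$. So $v\ne x$ whenever $x$ is spurious.
\end{proof}

\begin{remark}
This formulation is faithful, so by Theorem~\ref{thm:faithful} spurious saddles do occur when $n\ge3$. Its construction uses the solution sets. It shows that continuity alone does not force spurious local minimizers, but it does not give an efficient algorithm.
\end{remark}

\section{Conclusions}\label{sec:conclusions}

We have shown that the spurious stationary points met when \eqref{eq:aeicp} is solved by DC programming have a topological cause. For $n\ge3$, no faithful formulation extends the variational principle of the symmetric problem by even one asymmetric direction. For $n\ge6$, representing each solution finitely many times does not help, and the failure occurs on open sets of instances. Spurious local minimizers can be avoided, but not by a merit function.

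Three questions remain open. We have not excluded exact formulations that are degenerate at $A_0$, in the sense that they violate both conditions of Theorem~\ref{thm:finite}. We do not know whether that theorem has an analogue for $n=3,4,5$. For computation, it would be useful to know whether the strict saddle property of Theorem~\ref{thm:saddle} can be obtained with an objective that is cheap to evaluate.

\end{document}
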